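# Limits of check node merging for LP bounds on the distance of random regular LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burshtein and Goldenberg tighten the linear programming (LP) relaxation of an LDPC code by merging sets of check nodes, and use it to bound the minimum distance from below. We ask how much can be gained in this way. Consider a uniformly random $(d_v,d_c)$-regular code of length $N$, with fixed $3\le d_v<d_c$, and let $\beta=\log(d_v-1)/\log((d_v-1)(d_c-1))$. Three results are shown to hold with high probability. First, suppose that all sets containing at most a fraction $\alpha$ of the checks are merged simultaneously, where $\alpha$ is below an explicit constant $\alpha^*$. Then the fractional distance and the LP bound are both $\Theta(N^\beta)$, as they are without merging, although the minimum distance is linear. For $(3,6)$-regular codes, $\alpha^*>2/3$. Second, at fixed design rate and large degree, the bound becomes linear at the fraction $(1+o(1))\log d_v/d_v$. Third, for a random set of checks, to which an arbitrarily small fraction of further checks may be added, the bound jumps from $\Theta(N^\beta)$ to $\Theta(N)$ exactly at the erasure threshold of the transposed Tanner graph.

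## I. Introduction

The LP decoder of Feldman, Wainwright and Karger [1] optimizes over a polytope whose vertices include the codewords. The least weight of a nonzero vertex, called the fractional distance, is therefore a lower bound on the minimum distance. Burshtein and Goldenberg [2] strengthened this bound in two ways. They force local codewords on one or two checks, and they merge a set of checks into a single constraint node whose codeword polytope is imposed exactly. They proved that merging a cycle-free set changes nothing, and found experimentally that merging short cycles raises the bound. Merging all the checks gives the true minimum distance. It is natural to ask how the bound grows between these extremes.

Earlier work on the growth of such bounds concerns the unmerged polytope. The fractional distance is at least exponential in the girth [1], which gives only a constant for a random graph. The canonical completion of Koetter and Vontobel [3] gives a pseudocodeword of weight $O(N^\beta)$, and the same exponent bounds the edge weights of acyclic dual witnesses [4]. The canonical completion is built to satisfy one check at a time, so it gives no bound once sets with cycles are merged.

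Limits of other tightening methods have been studied for decoding. Bazzi and Audah [5] showed that, under conditions on the graph, redundant checks do not raise the LP threshold. Zhu [6] studies redundant checks for erasure decoding. Ghazi and Lee [7] constructed solutions that survive linearly many Sherali–Adams rounds. These solutions have linear weight, so they do not exclude a linear distance bound. We know of no earlier asymptotic analysis of the distance bounds obtained by merging.

We obtain the following results for uniformly random regular codes with fixed $3\le d_v<d_c$. First, we show that merging gains at most a constant factor if every merged set can be peeled to a small remainder in a bounded number of rounds (Proposition 3). The number of merged sets is unrestricted. If local codewords are also forced on $s$ adaptively chosen checks, the best bound is $\Theta(s^{1-\beta}N^\beta)$, with or without these merges. Second, all sets up to an explicit linear size can be peeled in this way, and this size is asymptotically optimal at fixed design rate and large degree (Propositions 4 and 5). Third, for random sets, with a small fraction of added checks allowed, we find the exact density at which the bound becomes linear (Proposition 6).

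The main difficulty is to find one light vector that lies in exponentially many polytopes, each involving a constant fraction of the code. We use a single inequality twice. On the Tanner graph it has exponent $\beta$ and gives the lower bounds. On the transposed graph it has exponent $1-\beta$, and LP duality turns it into a light random word that violates each check with small probability. This word can then be repaired on each merged set.

Section II gives the definitions and the graph properties that we need. Section III proves the lower bounds, and Section IV constructs the light vector. Sections V and VI treat arbitrary and random merged sets, respectively. Section VII evaluates the constants for an example, and Section VIII concludes.

## II. Merged polytopes of random regular codes

Fix $3\le d_v<d_c$. Let $\mathcal G$ be a uniformly random simple $(d_v,d_c)$-regular Tanner graph with variable nodes $\mathcal I$ and check nodes $\mathcal J$, where $|\mathcal I|=N$ and $|\mathcal J|=M=Nd_v/d_c$. Put

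$$b=(d_v-1)(d_c-1),\qquad \beta=\frac{\log(d_v-1)}{\log b}<\frac12 .$$

Logarithms are natural, and "whp" means with probability tending to one as $N\to\infty$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on the degrees and on the fixed parameters of the statement in question. We write $\mathcal N_u$ and $\mathcal N(S)$ for neighborhoods, and $x(S)=\sum_{u\in S}x_u$.

### A. Distance bounds

For $V\subseteq\mathcal J$, let $\mathcal C_V\subseteq\{0,1\}^N$ consist of the words satisfying the checks in $V$. As in [2], merged sets may overlap and the original checks are kept. Merging every set in a family $\mathcal F$ gives

$$\mathcal Q_{\mathcal F}=\bigcap_{j\in\mathcal J}\operatorname{conv}(\mathcal C_{\{j\}})\ \cap\ \bigcap_{V\in\mathcal F}\operatorname{conv}(\mathcal C_V).$$

Every $\mathbf x\in\mathcal Q_{\mathcal F}$ satisfies

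$$x_i\le x(\mathcal N_j\setminus\{i\})\qquad (j\in\mathcal J,\ i\in\mathcal N_j).\tag{1}$$

The weight of $\mathbf x$ is $\|\mathbf x\|_1$. We study three quantities.

- $d_{\rm frac}(\mathcal F)$ is the least weight of a nonzero vertex of $\mathcal Q_{\mathcal F}$.
- $l_{\min}(\mathcal F)$ is the least weight of a point of $\mathcal Q_{\mathcal F}$ that equals a nonzero local codeword on some original or merged node. This is the bound approximated by Algorithm 2 of [2], with the forced bits counted.
- $l_s(\mathcal F)$ is the best value of a forcing strategy of depth $s$. Such a strategy starts from every original check and every nonzero local codeword on it. It then adaptively chooses up to $s-1$ further original checks, and branches on their consistent local codewords. Its value is the least weight of a point of $\mathcal Q_{\mathcal F}$ that agrees with some complete branch. The bar method of [2] has depth two.

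Fixing coordinates to $0$ or $1$ defines a face, so

$$d_{\rm frac}(\mathcal F)\le l_{\min}(\mathcal F)\le l_1(\mathcal F).\tag{2}$$

### B. Properties of the graph

We compute probabilities in the configuration model, which matches the $d_vN$ sockets on the two sides uniformly. The resulting graph is simple with probability bounded away from zero, so failure probabilities transfer to $\mathcal G$ up to a constant factor.

For a set $S$ of nodes on one side, let $B_t(S)$ be the subgraph induced by the nodes within distance $2t$ of $S$.

**Lemma 1.** *There are constants $C_1,\epsilon_1>0$ such that whp the following hold.*

*(a) Every subgraph with $v\le\epsilon_1N$ nodes has at most $v+C_1v/\log(N/v)$ edges.*

*(b) If $n=|S|b^t\le\epsilon_1N$, then at most $C_1(|S|+n^{3/2}N^{-1/2})$ edges of $B_t(S)$ lie outside a breadth-first forest rooted at $S$.*

*Proof:* (a) There are at most $(2eN/v)^v2^{d_cv}$ ways to choose $v$ nodes and a set of their variable sockets. A given set of $k$ such sockets is matched within these nodes with probability at most $(d_cv/N)^k$. Let $k$ be the least forbidden number of edges; we may assume $k\le d_cv$. The failure probability for this $v$ is at most

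$$C^v(v/N)^{k-v}\le C^v(v/N)^{1/2}e^{-C_1v/2}.$$

For large $C_1$, the sum over $v$ tends to zero.

(b) Put $s=|S|$ and $m=s+n^{3/2}N^{-1/2}$, and take $\epsilon_1$ small enough that $m\le N/e$. The search exposes at most $Cn$ edges. Each reaches an already discovered node with conditional probability at most $Cn/N$. Since $n^2/(mN)\le(m/N)^{1/3}$, the probability of at least $k=\lceil C_1m\rceil$ such edges is, for large $C_1$, at most

$$\left(\frac{eC^2n^2}{kN}\right)^k\le(m/N)^{4m}\le(s/N)^{4s}.$$

Take a union bound over $s$, at most $2(eN/s)^s$ sets, and $O(\log N)$ values of $t$. $\square$

From now on, deterministic statements assume that $N$ is large and that $\mathcal G$ has these two properties.

Applying (a) to $S\cup\mathcal N(S)$ gives a constant $\epsilon_0>0$ with the following property. If $S$ lies on the side of degree $d$ and $|S|\le2\epsilon_0N$, then

$$|\mathcal N(S)|\ge(d-\tfrac98)|S|.\tag{3}$$

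A *private neighbor* of $S$ is a node adjacent to exactly one node of $S$. A set satisfying (3) has at least $2|\mathcal N(S)|-d|S|\ge(d-\frac94)|S|$ private neighbors. In particular, the minimum distance exceeds $2\epsilon_0N$.

### C. Peelable sets

One *round of peeling* removes from a set of checks every check adjacent to a private neighbor of that set. This is erasure decoding on the transposed graph, in which variables and checks exchange roles. We call $V$ *$K$-peelable* if $K$ rounds leave at most $\epsilon_0N/2$ checks. A cycle-free set loses at least half of its checks in each round, so it is $K$-peelable for a constant $K$.

Peeling is monotone, and the fate of a check after $K$ rounds depends only on its neighborhood of radius $2K$. Hence there is $\delta_K>0$ with the following property.

**(R)** Let $V$ be $K$-peelable, and let $X$ be a set of at most $2\delta_KN$ variables. Then $K$ rounds that use only private neighbors outside $X$ reduce every subset of $V$ to at most $\epsilon_0N$ checks.

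## III. Lower bounds that hold for every merging

The next lemma applies to either side of the graph. Call the sides $U$ and $W$, with degrees $d$ and $d'$. Put $\theta=\log(d-1)/\log b$. Thus $\theta=\beta$ when $U=\mathcal I$, and $\theta=1-\beta$ when $U=\mathcal J$.

**Lemma 2.** *Let $E\subseteq W$ and $\mathbf x\in\mathbb R_{\ge0}^U$. Suppose that*

*(i) $x_u\le x(\mathcal N_w\setminus\{u\})$ for all $w\in W\setminus E$ and $u\in\mathcal N_w$;*

*(ii) $|\mathcal N(S)\setminus E|\ge(d-\frac54)|S|$ for every subset $S$ of the support of $\mathbf x$ with $|S|\le\epsilon_0N$.*

*Then $f(s)=\max_{|S|\le s}x(S)$ satisfies*

$$f(s)\le C(s/N)^\theta\|\mathbf x\|_1\qquad\text{for all } s\ge\max(1,|E|).\tag{4}$$

*Proof:* Write $a=d-1=b^\theta$. Let $s$ maximize $f(s)/s^\theta$ among the integers $s\ge\max(1,8|E|)$. It suffices to prove (4) for this $s$. By maximality,

$$f(k)\le(k/s)^\theta f(s)\qquad(k\ge s).\tag{5}$$

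We will choose a large constant $L$ and then a small constant $\epsilon$. The constants $C$ below do not depend on them. If $sb^{L+1}>\epsilon N$, then (4) follows from $f(s)\le\|\mathbf x\|_1$. Otherwise, let $S$ index the $s$ largest entries of $\mathbf x$, and let $m$ be the smallest of these entries.

We first compare $m$ with $f(s)$, by a matching argument of the kind used in [8]. Let $S^+$ be the part of $S$ in the support of $\mathbf x$. By (ii) and the fractional form of Hall's theorem, there are nonnegative weights on the edges from $S^+$ to $W\setminus E$ that sum to $d-\frac54$ at each node of $S^+$ and to at most $1$ at each node of $W$.

Add the inequalities (i) with these weights. On the right, each entry in $S^+$ has coefficient at most $\frac54$. The other entries are at most $m$, and their coefficients sum to at most $bs$. Thus $(d-\frac52)f(s)\le bsm$, and

$$f(s)\le2bsm.\tag{6}$$

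Next consider $B_L(S)$, which has at most $Csb^L$ nodes. By Lemma 1(a), if $\epsilon$ is small enough, the edges of any of its subgraphs outnumber the nodes by at most $s/8$. Repeatedly delete leaves that are not in $S$. Suppose that $s'$ nodes of $S$ have degree at most two in what remains. Summing $\deg-2$ over the remaining nodes gives $s-3s'\le s/4$, so $s'\ge s/4$.

Each of these $s'$ nodes has lost an edge, and this edge is the only link between a tree of deleted nodes and the rest of $B_L(S)$. These trees are disjoint and complete to depth $2L$. Since $|E|\le s/8$, at least $s/8$ of them avoid $E$. In such a tree, (i) shows that the entries at depth two sum to at least $m$. It also shows that the sum grows by a factor of at least $a$ from depth $2t$ to depth $2t+2$. Let $U_t$ be the set of nodes at distance exactly $2t$ from $S$. Using (6),

$$a^{-L}x(U_L)\ge\frac{sm}{8a}\ge\frac{f(s)}{16ab}.\tag{7}$$

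Finally, let $T$ be the largest integer with $sb^T\le\epsilon N$, and fix a breadth-first forest rooted at $S$. For $L\le t<T$, call $u\in U_t$ good if it has $a$ children, none of them in $E$ and each with $d'-1$ children. By (i), the entries at the grandchildren of a good node $u$ sum to at least $ax_u$.

Every other node of $U_t$ is an endpoint of a non-forest edge of $B_{t+1}(S)$, the parent of such an endpoint, or the parent of a node of $E$. By Lemma 1(b), there are at most $Cs\,(1+b^t(sb^t/N)^{1/2})$ such nodes. Therefore (5) gives

$$x(U_t)\le a^{-1}x(U_{t+1})+Cf(s)\left(1+a^t(sb^t/N)^{\theta/2}\right).$$

Multiply by $a^{-t}$ and sum over $L\le t<T$:

$$a^{-L}x(U_L)\le a^{-T}\|\mathbf x\|_1+Cf(s)\left(a^{-L}+\epsilon^{\theta/2}\right).$$

Choose $L$ and $\epsilon$ so that the last term is at most $f(s)/(32ab)$. Then (7) yields

$$f(s)\le32ab\,a^{-T}\|\mathbf x\|_1\le32ab\left(\frac{sb}{\epsilon N}\right)^\theta\|\mathbf x\|_1 .\qquad\square$$

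Merging creates new vertices, so a lower bound on the fractional distance does not automatically pass to a tighter polytope. The following proof handles this through the Euclidean norm.

**Proposition 1.** *For every family $\mathcal F$ and every $1\le s\le M$,*

$$d_{\rm frac}(\mathcal F)\ge\gamma N^\beta,\qquad l_s(\mathcal F)\ge\gamma s^{1-\beta}N^\beta .$$

*Proof:* By (1) and (3), Lemma 2 applies to every $\mathbf x\in\mathcal Q_{\mathcal F}$, with $U=\mathcal I$ and $E=\emptyset$. The $k$th largest entry of $\mathbf x$ is thus at most $Ck^{\beta-1}N^{-\beta}\|\mathbf x\|_1$. Since $\beta<\frac12$, it follows that $\|\mathbf x\|_2\le CN^{-\beta}\|\mathbf x\|_1$.

Now let $\mathbf x$ be a nonzero vertex. No multiple $t\mathbf x$ with $t>1$ is feasible. Hence, for some original or merged node $V$, an inequality $\langle\mathbf w,\cdot\rangle\le1$ is valid on $\mathcal C_V$ and tight at $\mathbf x$. Write $\mathbf x$ as the mean of a random word $\mathbf c\in\mathcal C_V$ with $\langle\mathbf w,\mathbf c\rangle=1$. Two such words cannot have disjoint supports, because their sum would lie in $\mathcal C_V$ and have value $2$. For an independent copy $\mathbf c'$ we get $\|\mathbf x\|_2^2=\mathbb E\langle\mathbf c,\mathbf c'\rangle\ge1$. This proves the first bound.

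For the second, always force a new check adjacent to a bit already forced to $1$. A similar growth of the support is used in the cluster search of [9]. If no such check exists, the forced ones form a nonzero codeword, whose weight exceeds $2\epsilon_0N$. Otherwise, after $s$ checks at least $k=\lceil s/d_v\rceil$ bits equal $1$. Then (4) gives $k\le C(k/N)^\beta\|\mathbf x\|_1$. $\square$

## IV. A light pseudocodeword that survives merging

We need a way to move parity violations around the graph. Let $V\subseteq\mathcal J$, and let $\phi_{ji}\ge0$ be weights on the edges $(j,i)$ with $j\in V$. Define

$${\rm out}_j=\sum_{i\in\mathcal N_j}\phi_{ji},\qquad {\rm in}_j=\sum_{i\in\mathcal N_j}\ \sum_{j'\in(\mathcal N_i\cap V)\setminus\{j\}}\phi_{j'i}.$$

**Lemma 3.** *Suppose that a random word violates each $j\in V$ with probability at most $\mu_j$. Let $\nu\ge0$, and suppose that*

$$\mu_j+{\rm in}_j\le{\rm out}_j+\nu\qquad(j\in V).\tag{8}$$

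*Then the word can be modified at random so that each $j\in V$ is violated with probability at most $\nu$, and each bit $i$ changes with probability at most $\sum_j\phi_{ji}$.*

*Proof:* Put $m_j={\rm out}_j+\nu$, and place a token on every violated check of $V$. Each token acts once, independently of the others. A token at $j$ retires there with probability $\nu/m_j$. With probability $\phi_{ji}/m_j$, it flips bit $i$ and is replaced by one token on each other check of $V$ adjacent to $i$. If $m_j=0$, then by (8) no token appears at $j$. At all times, a check of $V$ is violated exactly when it holds an odd number of tokens.

By (8) and induction on $t$, the expected number of tokens appearing at $j$ in the first $t$ generations is at most $m_j$. The process therefore stops almost surely. The expected number of retired tokens at $j$ is at most $\nu$, and the expected number of flips of bit $i$ is at most $\sum_j\phi_{ji}$. $\square$

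**Proposition 2.** *Fix $K$. Let $\mathbf c^*$ be a codeword and let $J_1$ be a set of $s\ge1$ checks. There is a vector $\mathbf x$ that agrees with $\mathbf c^*$ on $\mathcal N(J_1)$, has weight at most $Cs^{1-\beta}N^\beta$, and lies in $\operatorname{conv}(\mathcal C_V)$ for every $K$-peelable set $V$.*

*Proof:* We may assume that $s/N$ is below a small constant depending on $K$, since otherwise $\mathbf x=\mathbf c^*$ will do. Put $\kappa=d_c-\frac54$.

*Step 1: enlarging the forced set.* We use the standard correction of expansion, as in [10]. We construct $J_0\supseteq J_1$ such that $Z=\mathcal N(J_0)$ has size $O(s)$ and

$$|\mathcal N(S)\setminus Z|\ge\kappa|S|\qquad(S\subseteq\mathcal J\setminus J_0,\ |S|\le\epsilon_0N).\tag{9}$$

Start with $J_0=J_1$, and add a set violating (9) as long as one exists. The union $A$ of the added sets satisfies $|\mathcal N(A)|\le d_cs+\kappa|A|$. If $|A|\le8d_cs\le\epsilon_0N$ before an addition, then (3) applies after it and again gives $|A|\le8d_cs$. The process thus ends with $|J_0|=O(s)$.

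Call the variables outside $Z$ *free*. Every word below agrees with $\mathbf c^*$ on $Z$, and so satisfies $J_0$.

*Step 2: spreading the violations.* Take the word that equals $\mathbf c^*$ on $Z$ and is zero elsewhere. It violates a set $D\subseteq\mathcal J\setminus J_0$ with $|D|\le d_v|Z|$. We seek weights $\phi$ on the edges at free variables that satisfy (8) on $\mathcal J\setminus J_0$, with $\mu$ the indicator of $D$.

By Farkas' lemma, such weights exist if $\pi(D)\le\nu\|\boldsymbol\pi\|_1$ for every $\boldsymbol\pi\ge0$ on $\mathcal J\setminus J_0$ that satisfies

$$\pi_j\le\pi(\mathcal N_i\setminus\{j\})\qquad(i\text{ free},\ j\in\mathcal N_i).$$

These are the inequalities (1) for the transposed graph. Extend $\boldsymbol\pi$ by zero, and apply Lemma 2 with $U=\mathcal J$ and $E=Z$. Its hypothesis (ii) is (9). We conclude that the weights exist for

$$\nu=C(s/N)^{1-\beta}.$$

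Summing (8) over $j\notin J_0$ gives $(d_v-2)\sum\phi_{ji}\le\nu M$. Lemma 3 now produces a random word $\boldsymbol\xi$ that violates each check with probability at most $\nu$ and has

$$\mathbb E\|\boldsymbol\xi\|_1\le|Z|+\nu M.\tag{10}$$

No merged set has been used so far.

*Step 3: repairing the word on a merged set.* Let $V$ be $K$-peelable, and put $V'=V\setminus J_0$. Peel $V'$ for $K$ rounds using only free variables. By (R), the remainder has at most $\epsilon_0N$ checks. By (9) and Hall's theorem, its edges to free variables carry weights that sum to $\kappa\nu$ at each check and to at most $\nu$ at each variable.

For these weights ${\rm in}_j\le\frac54\nu$, while ${\rm out}_j=\kappa\nu\ge\frac{11}4\nu$. Apply Lemma 3 to $\boldsymbol\xi$, with $\mu_j=\nu$ and with $0$ as the permitted violation probability. The resulting word satisfies the whole remainder, and each bit has changed with probability at most $\nu$.

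Now restore the $K$ rounds in reverse order. Whenever a restored check is violated, flip a private neighbor that was used to remove it. This disturbs no other check present at that stage. Suppose that before a round each bit differs from $\boldsymbol\xi$ with probability at most $p$. Then each check is violated with probability at most $\nu+d_cp$, so after the round the bound $p$ becomes $\nu+(d_c+1)p$. After $K$ rounds we have a random word $\boldsymbol\xi_V\in\mathcal C_V$ with

$$\|\mathbb E\boldsymbol\xi-\mathbb E\boldsymbol\xi_V\|_\infty\le C_2\nu,\qquad C_2=(d_c+2)^K.\tag{11}$$

*Step 4: a cube inside every merged polytope.* Partition the free variables into a constant number $k$ of classes, each of size at most $\delta_KN$, so that no check contains two variables of one class. Fix a class $X$ and a free variable $i\notin X$. We claim that every nonempty $S\subseteq V'$ has a private neighbor outside $Z\cup X\cup\{i\}$.

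For $|S|>\epsilon_0N$ this follows from (R). For $2\le|S|\le\epsilon_0N$, (9) shows that the number of free private neighbors is at least

$$2\lceil\kappa|S|\rceil-d_c|S|=(d_c-2)|S|-2\lfloor|S|/4\rfloor\ge|S|+2.$$

For $|S|=1$ it is at least $d_c-1\ge|S|+2$. At most $|S|$ of these neighbors lie in $X$, which proves the claim.

The checks of $V'$ therefore remain linearly independent after the coordinates in $Z\cup X\cup\{i\}$ are deleted. So every assignment to these coordinates extends to a solution of $V'$. Consider a uniform word of $\mathcal C_V$ that agrees with $\mathbf c^*$ on $Z$ and has arbitrary prescribed values on $X$. Each of its other free bits is then unbiased.

Let $\bar{\mathbf c}$ equal $\mathbf c^*$ on $Z$ and $\frac12$ elsewhere. We have shown that $\bar{\mathbf c}+\mathbf u\in\operatorname{conv}(\mathcal C_V)$ whenever $\mathbf u$ is supported on one class and $\|\mathbf u\|_\infty\le\frac12$. Averaging over the classes gives

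$$\bar{\mathbf c}+\mathbf u\in\operatorname{conv}(\mathcal C_V)\quad\text{if $\mathbf u$ vanishes on $Z$ and }\|\mathbf u\|_\infty\le\tfrac1{2k}.\tag{12}$$

*Step 5: removing the dependence on $V$.* Put $\lambda=2kC_2\nu$, which is at most $1$ when $s/N$ is small. Define

$$\mathbf x=(1-\lambda)\mathbb E\boldsymbol\xi+\lambda\bar{\mathbf c}.$$

This vector does not depend on $V$. For every $K$-peelable $V$, however,

$$\mathbf x=(1-\lambda)\mathbb E\boldsymbol\xi_V+\lambda\left(\bar{\mathbf c}+\frac{1-\lambda}{\lambda}(\mathbb E\boldsymbol\xi-\mathbb E\boldsymbol\xi_V)\right),$$

which lies in $\operatorname{conv}(\mathcal C_V)$ by (11) and (12). By (10), its weight is at most $|Z|+\nu M+\lambda N=O(s^{1-\beta}N^\beta)$. $\square$

We can now state the main result.

**Proposition 3.** *Fix $K$. Whp, uniformly over all families $\mathcal F$ of $K$-peelable sets, including the empty family, and over all $1\le s\le M$,*

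$$d_{\rm frac}(\mathcal F)=\Theta(N^\beta),\qquad l_{\min}(\mathcal F)=\Theta(N^\beta),\qquad l_s(\mathcal F)=\Theta(s^{1-\beta}N^\beta).\tag{13}$$

*Proof:* Since $M<N$, there is a nonzero codeword $\mathbf c^*$. Every forcing strategy has a branch that agrees with $\mathbf c^*$. Apply Proposition 2 to the checks on that branch. Single checks are $K$-peelable, so the resulting vector lies in $\mathcal Q_{\mathcal F}$. Hence $l_s(\mathcal F)\le Cs^{1-\beta}N^\beta$. The rest follows from (2) and Proposition 1. $\square$

*Discussion.* The two improvements of [2] behave very differently. Forcing any number of checks that tends to infinity gains an unbounded factor. Merging all $K$-peelable sets gains only a constant factor, and the next section shows how large these sets can be.

## V. Merging all sets of a given size

Let $\mathcal F_\alpha$ be the family of all sets of at most $\alpha M$ checks. Let $h$ be the binary entropy function, put $p(z)=(1+z)^{d_v}-d_vz$, and define

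$$\Phi(u,z)=\log p(z)-d_vu\log z-\left(d_v-\frac{d_v}{d_c}\right)h(u),$$

$$\alpha^*=\sup\Big\{\alpha\le1:\ \inf_{z>0}\Phi(u,z)<0\ \text{ for all }0<u\le\alpha\Big\}.$$

This is the first-moment bound on the relative stopping distance [11] of the transposed ensemble. It is positive, because $\Phi(u,\sqrt u)=O(u)-(d_v/2-d_v/d_c)\,u\log(1/u)$ as $u\to0$.

**Proposition 4.** *If $\alpha<\alpha^*$, then whp (13) holds for every $\mathcal F\subseteq\mathcal F_\alpha$.*

*Proof:* A set of $uM$ checks occupies a uniformly random set of $ud_vN$ variable sockets. For $z>0$ and $0<y<1$, the expected number of such sets with at most $\delta N$ private neighbors is at most

$$\binom{M}{uM}\binom{d_vN}{ud_vN}^{-1}\frac{(p(z)+yd_vz)^N}{y^{\delta N}z^{ud_vN}}\le(d_vN+1)\exp\left\{N\left[\Phi(u,z)+\frac{yd_vz}{p(z)}+\delta\log\frac1y\right]\right\}.$$

By compactness, finitely many values of $z$ suffice to make $\Phi(u,z)\le-\gamma$ throughout $\epsilon_0/2\le u\le\alpha$. Choose $y$ and then $\delta$ small. Whp, every set whose size lies between $\epsilon_0N/2$ and $\alpha M$ has more than $\delta N$ private neighbors. Such a set loses at least $\delta N/d_c$ checks in one round. Thus every member of $\mathcal F_\alpha$ is $\lceil d_v/\delta\rceil$-peelable, and Proposition 3 applies. $\square$

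For large degrees this range is asymptotically the best possible.

**Proposition 5.** *Fix the ratio $d_v/d_c$ and $0<\epsilon<1$. For every sufficiently large fixed $d_v$, whp,*

$$l_{\min}(\mathcal F_\alpha)=\begin{cases}\Theta(N^\beta),&\alpha\le(1-\epsilon)\log d_v/d_v,\\ \Theta(N),&\alpha\ge(1+\epsilon)\log d_v/d_v.\end{cases}$$

*Proof:* Write $d=d_v$. For $u\le d^{-2}$, take $z=\sqrt{u/d}$. Then $p(z)\le1+du$, and for large $d$,

$$\Phi(u,z)\le du\left[1+\tfrac12\log d-\left(\tfrac12-\tfrac1d\right)\log\tfrac1u\right]<0 .$$

For $d^{-2}\le u\le(1-\epsilon/2)\log d/d$, take $z=u/(1-u)$. For large $d$,

$$\Phi(u,z)=\frac d{d_c}h(u)+\log\left(1-du(1-u)^{d-1}\right)\le u\left[\log\frac eu-d(1-u)^{d-1}\right]<0 .$$

The first case now follows from Proposition 4.

For the second case, select each check independently with probability $(1+\epsilon/2)\log d/d$. Then add three checks for each variable that has fewer than three selected checks. The expected number of additions is $O(Nd^{-1-\epsilon/2}\log^2d)$. For large $d$, we obtain a set $V\in\mathcal F_\alpha$ that contains at least three checks of every variable.

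A nonempty set $S$ of at most $2\epsilon_0N$ variables has at least $(d-\frac94)|S|$ private neighbors, and at most $(d-3)|S|$ of them lie outside $V$. So $\mathcal C_V$ has minimum distance greater than $2\epsilon_0N$. A point of $\operatorname{conv}(\mathcal C_V)$ with a coordinate equal to $1$ is a convex combination of nonzero words, and has at least this weight. $\square$

## VI. A sharp threshold for randomly chosen sets

In this section put $a=d_v-1$ and $q=d_c-1$, and define

$$g(y)=\left(1-(1-y)^a\right)^q,\qquad \alpha_{\rm BP}=\min_{0<y\le1}\frac y{g(y)} .$$

Thus $\alpha_{\rm BP}$ is the belief propagation erasure threshold of the transposed ensemble. We have

$$y\,\frac{d}{dy}\log\frac{g(y)}y=\frac{qa}{\sum_{k=0}^{a-1}(1-y)^{-k}}-1,$$

and the right side decreases strictly from $q-1$ to $-1$. Hence $g(y)/y$ rises to a unique maximum and then falls, with negative derivative, to the value $1$ at $y=1$. In particular $\alpha_{\rm BP}<1$.

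Let $V$ contain each check independently with probability $\alpha$. A *$\delta$-extension* of $V$ is a set obtained by adding at most $\delta N$ checks to it.

**Proposition 6.**

*(a) If $\alpha<\alpha_{\rm BP}$, there is $\delta>0$ such that whp (13) holds for the family of all $\delta$-extensions of $V$. This remains true if the extensions of $e^{o(N)}$ independent copies of $V$ are all included.*

*(b) If $\alpha_{\rm BP}<\alpha<1$, then for every $\delta>0$ there is $\gamma>0$ such that whp a single $\delta$-extension $V'$ of $V$ has $l_{\min}(\{V'\})\ge\gamma N$.*

We use two standard facts from density evolution [12]. First, fix a property of neighborhoods of bounded radius, with membership in $V$ marked. The fraction of nodes with this property is within any fixed $\eta>0$ of its probability on the infinite biregular tree, except with probability $e^{-\Omega(N)}$. Second, on the tree a check belongs to $V$ and survives $t+1$ rounds with probability $\alpha(1-(1-y_t)^a)^{d_c}$, where $y_0=\alpha$ and $y_{t+1}=\alpha g(y_t)$.

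*Proof of (a):* Here $y_t\to0$. For a suitable $K$, at most $\epsilon_0N/4$ checks survive $K$ rounds, except with probability $e^{-\Omega(N)}$. Adding $\delta N$ checks changes this number by $O(\delta N)$. For small $\delta$, all the extensions are therefore $K$-peelable, and Proposition 3 applies. $\square$

From now on let $\alpha_{\rm BP}<\alpha<1$. Then $y_t$ decreases to the largest root $y_*$ of $y=\alpha g(y)$. The shape of $g(y)/y$ shows that $\alpha g'(y_*)<1$, and that $\alpha g(y)>y$ just below $y_*$. The survival probability decreases to

$$\rho=y_*\left(1-(1-y_*)^a\right)=y_*(y_*/\alpha)^{1/q}.$$

The *core* of a set of checks is what remains when peeling stops. It is known that the core of a random XORSAT instance freezes its variables, together with a larger backbone that they determine [13], [14]. The next two lemmas adapt this idea to our setting.

**Lemma 4.** *For every $\eta>0$ there is $\gamma>0$ such that whp the core of $V$ contains a set $V^*$ with $|V^*|\ge(\rho-\eta)M$ and the following property. Every word of $\mathcal C_V$ of weight less than $\gamma N$ vanishes on $\mathcal N(V^*)$.*

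*Proof:* We first show that

$$\Pr\{|{\rm core}(V)|<(\rho-\eta)M\}\le e^{-\Omega(N)},\tag{14}$$

by the method of Janson and Luczak [15].

Give the $n=d_vN$ variable sockets independent uniform labels in $[0,1]$. A socket is *alive* while it is matched to a remaining check of $V$. Initially, kill the $n-d_c|V|$ sockets with the largest labels. To peel one check, kill a socket that is the only live one at its variable, and then kill the $q$ live sockets with the largest labels. Let $y$ be the label of the last socket killed for being largest. Given the past, the live labels are independent and uniform on $[0,y]$. The process therefore has the law of peeling in the configuration model.

When the largest of $m$ live labels is killed, $\log y$ drops by an independent exponential variable of mean $1/m$. Given $|V|$, the sequence of these values of $m$ is deterministic.

Choose $y'<y_*$ so close to $y_*$ that $\ell=y'(y'/\alpha)^{1/q}$ exceeds $\rho-\eta$, and so that $\alpha g(y')>y'$. The latter condition says that $\ell<y'(1-(1-y')^a)$. Choose $y''<y'$ that still satisfies $\ell<y''(1-(1-y'')^a)$.

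Suppose that the number of live sockets falls to $\lfloor\ell n\rfloor$. The means of the drops up to that time sum to

$$\log\frac1\alpha+\frac q{q+1}\log\frac\alpha\ell=\log\frac1{y'},$$

up to an error that vanishes as $N\to\infty$ and $|V|/M\to\alpha$. Each mean is $O(1/N)$. By Chernoff bounds, $y>y''$ at that time, except with probability $e^{-\Omega(N)}$.

A variable with at least two labels below $y''$ has then lost none of those sockets. The number of such sockets is a sum of independent bounded contributions from the variables, with mean $ny''(1-(1-y'')^a)$. It exceeds $\ell n$ except with probability $e^{-\Omega(N)}$. This contradiction proves (14).

For a fixed set $D$, the probability that $D\subseteq V$ and $|{\rm core}(V\setminus D)|<(\rho-\eta)M$ is at most $(1-\alpha)^{-|D|}$ times the probability in (14). A union bound gives $\delta'>0$ such that whp

$$|{\rm core}(V\setminus D)|\ge(\rho-\eta)M\qquad\text{whenever }|D|\le\delta'M.\tag{15}$$

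Fix an integer $L>2/\delta'$. Delete from $V$ the checks that lie on cycles of length at most $2L$; whp there are $o(N)$ of them. Then pass to the core. A *chain* is a sequence of $L$ distinct checks in which consecutive checks share a variable having exactly two neighbors in the current core. As long as the core contains a chain, delete one of its checks and pass to the core again. This removes the whole chain, so there are at most $M/L$ such deletions. By (15), the final core $V^*$ has the required size.

Suppose that a word of $\mathcal C_V$ has nonempty support $S$ within $\mathcal N(V^*)$. The subgraph on $S$ and its neighbors in $V^*$ has minimum degree at least two. It has no cycle of length at most $2L$, and no path of $2L$ nodes that all have degree two. In particular, none of its components is a cycle.

Let this subgraph have $v$ nodes and $e$ edges. Suppressing the nodes of degree two leaves a multigraph of minimum degree at least three with $e'\ge e/(2L)$ edges. Hence $e-v\ge e'/3\ge v/(6L)$. By Lemma 1(a), $v=\Omega(N)$, and so $|S|\ge v/(d_v+1)\ge\gamma N$. $\square$

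Now run erasure decoding on the whole of $\mathcal G$, with the bits in $\mathcal N(V^*)$ known and all others erased. Let $Y_R$ be the set of bits that are still erased after $R$ rounds.

**Lemma 5.** *For every $\delta''>0$, one can choose $R$, and then $\eta$ in Lemma 4, so that whp $b^R|Y_R|\le\delta''N$.*

*Proof:* Let $p_R$ be the probability that a bit is still erased in the same experiment on the infinite tree, with the core of $V$ in place of $V^*$. Let $V_t$ be the set of checks surviving $t$ rounds of peeling. We have $V^*\subseteq V_t$, and for a large fixed $t$, whp $|V_t\setminus V^*|\le2\eta M$. Membership in $Y_R$ depends only on $V^*$ within distance $2R+1$. On the tree, $V_t$ contains the core. Comparing $V^*$ with $V_t$, we find that whp

$$|Y_R|/N\le p_R+Cb^R\eta,$$

where $C$ depends only on the degrees. It remains to show that $b^Rp_R\to0$.

On the tree, call a directed edge $j\to i$ *supported* if $j\in V$ and each other neighbor of $j$ receives a supported edge from another check. We take the largest solution of this recursion. The event depends only on the branch behind the edge, and has probability $y_*$. A variable that receives two supported edges is adjacent to the core, because the checks supporting these edges form a set with no private neighbor.

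No edge is *$0$-determined*. Call $j\to i$ *$(k+1)$-determined* if $j\in V$ and each other neighbor of $j$ receives, from its other checks, either two supported edges or a $k$-determined edge. By induction, a $k$-determined edge is supported, and its variable is known after $k$ rounds. Its probability $z_k$ satisfies $z_{k+1}=\psi(z_k)$, where

$$\psi(z)=\alpha\left(1-(1-y_*)^a-a(1-y_*)^{a-1}(y_*-z)\right)^q .$$

This function is increasing and convex on $[0,y_*]$, with $\psi(y_*)=y_*$ and $\psi'(y_*)=\alpha g'(y_*)<1$. Therefore $z_k\to y_*$. Since $g(y_*)>y_*$, we can fix $k$ with $g(z_k)>z_k$.

From round $k$ on, use all the checks. For $t\ge k$, call $j\to i$ $(t+1)$-determined if each other neighbor of $j$ receives a $t$-determined edge from another check. Then $z_{t+1}=g(z_t)$ and $p_t\le1-z_t$. We have $g(y)>y$ on $[z_k,1)$, so $z_t\to1$. As $1-g(y)\le q(1-y)^2$, the convergence is doubly exponential. Hence $b^Rp_R\to0$. $\square$

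*Proof of Proposition 6(b):* Write $Y=Y_R$. Let $V'$ consist of $V$ and all checks within distance $2R+1$ of $Y$. This adds at most $Cb^R|Y|$ checks, so by Lemma 5 we can arrange that $V'$ is a $\delta$-extension. Take $\gamma\le2\epsilon_0$ in Lemma 4.

Let $\mathbf c\in\mathcal C_{V'}$ have weight less than $\gamma N$. It vanishes on $\mathcal N(V^*)$. A bit outside $Y$ that shares a check with $Y$ is recovered from $\mathcal N(V^*)$ using only checks in $V'$, so it is zero as well. Thus the word that equals $\mathbf c$ on $Y$ and is zero elsewhere satisfies every check of $\mathcal G$. Its weight is below the minimum distance, so $\mathbf c$ also vanishes on $Y$.

Let $\mathbf x\in\mathcal Q_{\{V'\}}$, and write it as the mean of a random word of $\mathcal C_{V'}$. By Markov's inequality, $x_i\le\|\mathbf x\|_1/(\gamma N)$ for $i\in\mathcal N(V^*)\cup Y$. Every other bit is recovered from $\mathcal N(V^*)$ within $R$ rounds. Applying (1) along these rounds gives $x_i\le q^R\|\mathbf x\|_1/(\gamma N)$ for all $i$. A point with a coordinate equal to $1$ therefore has weight at least $\gamma q^{-R}N$. $\square$

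## VII. Numerical example

For $(3,6)$-regular codes, $\beta=\log2/\log10\approx0.301$ and

$$\Phi(u,z)=\log(1+3z^2+z^3)-3u\log z-\tfrac52h(u).$$

We verify that $\alpha^*>2/3$. For $u\le\frac15$, the inequality $h(u)\ge u\log(1/u)+u(1-u)$ gives

$$\Phi(u,\sqrt u)\le u\left[3+\sqrt u+\log u-\tfrac52(1-u)\right]\le-0.16\,u .$$

For fixed $z$, the function $\Phi$ is convex in $u$. It is therefore enough to check the endpoints of two further intervals.

| Interval | $z$ | $\Phi$ at left endpoint | $\Phi$ at right endpoint |
|---|---|---|---|
| $[1/5,\,1/2]$ | $1/2$ | $<-0.20$ | $<-0.06$ |
| $[1/2,\,2/3]$ | $5/4$ | $<-0.03$ | $<-0.004$ |

By continuity, $\alpha^*>2/3$. Imposing the exact codeword polytope of every set of two thirds of the checks thus leaves both the fractional distance and $l_{\min}$ of order $N^{0.301\ldots}$.

The minimum defining $\alpha_{\rm BP}$ is attained at $y=8/9$, so $\alpha_{\rm BP}=\frac89\left(\frac{81}{80}\right)^5\approx0.946$. Merging polynomially many random sets of density $0.94$ gains at most a constant factor. In contrast, whp there is a single set of at most $0.95M$ checks whose merging makes $l_{\min}$ linear.

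## VIII. Conclusion

For random regular LDPC codes, the gain from merging is governed by erasure decoding on the transposed graph. Sets that peel in a bounded number of rounds gain at most a constant factor, however many are merged. These include all sets up to an explicit constant fraction of the checks. For random sets with a small fraction of added checks, the bound becomes linear exactly at the transposed erasure threshold.

Several questions remain open. For fixed degrees, the transition of $l_{\min}(\mathcal F_\alpha)$ lies between $\alpha^*$ and $\alpha_{\rm BP}$, and we do not know whether exponents strictly between $\beta$ and $1$ occur there. We have not estimated the constant factor gained below $\alpha^*$, which can matter at practical lengths. Our proofs concern the uniform regular ensemble; Gallager's layered ensemble, used in the experiments of [2], and generalized LDPC ensembles are not covered.

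## References

[1] J. Feldman, M. J. Wainwright and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, 2005.

[2] D. Burshtein and I. Goldenberg, "Improved linear programming decoding of LDPC codes and bounds on the minimum and fractional distance," arXiv:1012.1425.

[3] R. Koetter and P. O. Vontobel, "Graph covers and iterative decoding of finite-length codes," *Proc. 3rd Int. Symp. on Turbo Codes and Related Topics*, 2003; see also arXiv:cs/0512078.

[4] L. Bazzi, B. Ghazi and R. Urbanke, "Linear programming decoding of spatially coupled codes," arXiv:1301.6410.

[5] L. Bazzi and H. Audah, "Impact of redundant checks on the LP decoding thresholds of LDPC codes," arXiv:1411.7554.

[6] J. Zhu, "Limits of weight-bounded redundant checks for peeling decoding of random regular LDPC codes," arXiv:2610.05260.

[7] B. Ghazi and E. Lee, "LP/SDP hierarchy lower bounds for decoding random LDPC codes," arXiv:1410.4241.

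[8] J. Feldman, T. Malkin, R. A. Servedio, C. Stein and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

[9] I. Dumer, A. A. Kovalev and L. P. Pryadko, "Distance verification for classical and quantum LDPC codes," arXiv:1611.07164.

[10] S. Benabbas, K. Georgiou, A. Magen and M. Tulsiani, "SDP gaps from pairwise independence," *Theory of Computing*, vol. 8, 2012.

[11] A. Orlitsky, K. Viswanathan and J. Zhang, "Stopping set distribution of LDPC code ensembles," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, 2005.

[12] T. J. Richardson and R. L. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[13] M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, "The set of solutions of random XORSAT formulae," *Ann. Appl. Probab.*, vol. 25, no. 5, 2015.

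[14] D. Achlioptas and M. Molloy, "The solution space geometry of random linear equations," *Random Structures & Algorithms*, vol. 46, no. 2, 2015.

[15] S. Janson and M. J. Luczak, "A simple solution to the $k$-core problem," *Random Structures & Algorithms*, vol. 30, 2007.
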